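# Near-Optimal Global PAC Bounds for Learning Markov Chains for Timed CTL

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learned Markov chain can be trusted if it gives almost the right probability to every property that may later be checked on it. Bazille, Genest, Jegourel and Sun showed that this is impossible for LTL and possible for CTL, at a cost governed by the *conditioning* of the chain. We determine the cost, up to logarithmic factors, for *timed* CTL, whose operators carry arbitrary time windows. Consider a chain with $m$ states and a known transition graph, and let $p_x$ be the unknown smallest positive probability out of state $x$. We prove that $\tilde O(m^3/(p_x\varepsilon^2))$ observations of each state $x$ make the frequency estimator $\varepsilon$-accurate with probability $1-\delta$, simultaneously for all formulas, all windows and all starting states. For lazy chains, $m^2$ replaces $m^3$. The hidden factor is polylogarithmic in $m$, $1/\varepsilon$, $1/\delta$ and $\log(1/\min_x p_x)$. No horizon, mixing time or conditioning appears. In the worst case, no learner improves the dependence on $m$ and $\varepsilon$ by more than logarithmic factors.

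## 1 Introduction

The transition probabilities of a Discrete-Time Markov Chain (DTMC) are often estimated from data, while the questions asked of the model concern whole runs. A run can use one badly estimated transition many times, so local accuracy does not obviously give global accuracy.

Bazille et al. [1] asked for a learned model that is Probably Approximately Correct (PAC) for an entire temporal logic at once. They proved that no finite sample achieves this for LTL. For CTL, given the transition graph, they gave a stopping rule on the number of observations of each state. That number grows with the time the chain needs to decide reachability properties, which they measure by its conditioning.

On a fixed state space, CTL expresses only finitely many path properties, and none has a deadline. Probabilistic specifications routinely mention time [7,9]: a request is served within $t$ steps, or a service is up throughout the window $[t_1,t_2]$. There are infinitely many such properties, and they look arbitrarily far into the future, as do the formulas that make LTL unlearnable. Conditioning does not control their error (Example 1).

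We show that they can nevertheless be learned all at once, and we find the price. Say that a learner has *effort* $N$ if it observes each state $x$ at most $N/p_x$ times, so that the rarest transition of each state is seen about $N$ times. For chains with $m$ states and a known transition graph, our contributions are the following.

- In Section 4, we show that every learner needs worst-case effort $\Omega(m^3/\varepsilon^2)$, and $\Omega(m^2/\varepsilon^2)$ on lazy chains.
- In Section 5, we show that a relative error at one state is amplified by at most $O(m)$, or $O(\sqrt m)$ in a lazy chain, whatever the window. We also bound the higher derivatives.
- In Section 6, we prove our main result (Theorem 3). Frequency estimation attains both lower bounds up to logarithmic factors, uniformly over timed CTL.

The last result cannot be obtained from worst-case errors on individual transitions. Their total amplification is $\Theta(m^2)$ (Theorem 2), which leads to effort $m^4$. Saving a factor $m$ requires the errors of different states to cancel, and a union bound over the sets of states in a formula would lose that factor again. We instead show that, at each time scale, polynomially many statistics control every formula.

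Section 2 fixes notation and Section 3 reviews earlier work. Sections 7 and 8 discuss the scope of the results.

## 2 Background

### 2.1 Markov chains and timed CTL

A DTMC is a stochastic matrix $A$ over a set $S$ of $m\ge2$ states. Its *support* is the set of pairs $(x,y)$ with $A(x,y)>0$. We write $p_x$ for the smallest positive entry of row $x$, and $p=\min_xp_x$. The chain is *lazy* if $A(x,x)\ge1/2$ for all $x$. The probability of a property $\varphi$ from state $s$ is $\gamma_s(A,\varphi)$. Two chains are *$\eta$-close* if $|A-B|\le\eta\min(A,B)$ entrywise.

**Definition 1 (Timed CTL).** A *window* is an integer interval $I=[t_1,t_2]$ with $0\le t_1<\infty$ and $t_1\le t_2\le\infty$. A run $X_0X_1\cdots$ satisfies $S_0\mathbf U^IS_F$ if, for some $t\in I$, we have $X_t\in S_F$ and $X_i\in S_0$ for all $i<t$. Timed CTL is CTL with a window attached to each $\mathbf U$, $\mathbf F$ and $\mathbf G$.

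The states satisfying a state formula depend only on the support. Moreover $\mathbf F^I\psi=\top\mathbf U^I\psi$, $\mathbf G^I\psi=\neg\mathbf F^I\neg\psi$ and $\mathbf X=\mathbf F^{[1,1]}$. So two chains with the same support agree on every path formula up to

$$\mathcal D(A,B)=\sup_{s,\,S_0,\,S_F,\,I}\big|\gamma_s(A,S_0\mathbf U^IS_F)-\gamma_s(B,S_0\mathbf U^IS_F)\big| .$$

Let $P$ be the diagonal 0/1 matrix of $S_0$. By the Markov property,

$$\gamma_s(A,S_0\mathbf U^{[t_1,t_2]}S_F)=\sum_y(PA)^{t_1}(s,y)\;\gamma_y(A,S_0\mathbf U^{[0,t_2-t_1]}S_F).\tag{1}$$

### 2.2 Norms and probabilistic tools

For a vector or a power series in $z$, $\|\cdot\|$ is the sum of the absolute values of all coefficients. For a matrix, it is the largest norm of a row. Inequalities between series are coefficientwise. The unit vector at $x$ is $e_x$, and $\lesssim$ hides absolute constants.

Besides the Chernoff and Pinsker inequalities, we use three standard facts.

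- *Davis [5].* A real martingale with differences $d_k$ satisfies $\mathbb E\max_n|\sum_{k\le n}d_k|\lesssim\mathbb E(\sum_kd_k^2)^{1/2}$.
- *McDiarmid [11].* If a function of $m$ independent variables changes by at most $c$ when one variable changes, it exceeds its mean by more than $c\sqrt{m\ln(1/\beta)/2}$ with probability at most $\beta$.
- *Ville.* A nonnegative supermartingale started at 1 ever reaches $a$ with probability at most $1/a$.

## 3 Related work

The problem, the assumption of a known support, and stopping rules on per-state counts come from [1]. Its impossibility result for LTL builds on Daca et al. [4]. Minimax rates for estimating the transition matrix itself are given in [16]. Nearly horizon-free rates are known for evaluating one reward function whose total is bounded [14]. Neither gives a guarantee over all formulas and windows.

For limiting behavior, a relative error $\eta$ is amplified by $O(m)$. This holds for stationary distributions (O'Cinneide [13], refined in [15]) and for discounted and parity objectives (Chatterjee [3], building on Solan and on Freidlin and Wentzell). It also underlies the Hellman–Cover bound for testing with finite memory [10]. Proposition 1 shows that this linear bound fails at prescribed finite times. The classical perturbation bounds that are uniform in time depend on the rate of mixing [12].

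The potential in Lemma 2 is adapted from the weight lemma of Braverman, Rao, Raz and Yehudayoff for regular branching programs [2]. Their stationary measure is uniform, whereas here a state may have arbitrarily small mass. Section 5.2 overcomes this by moving the perturbation to a state of large mass. Lemma 5 uses Glaeser's inequality for nonnegative functions [8].

## 4 Problem statement

The learner knows the support of $A$ but none of its probabilities. An *observation of $x$* is a successor drawn from $A(x,\cdot)$, and the learner chooses adaptively which state to observe. If every state is reachable, this can be implemented with the runs and resets of [1], by waiting for visits to the chosen state. We count observations, not waiting time.

A learner is *$(\varepsilon,\delta)$-correct with effort $N$* on $A$ if, with probability at least $1-\delta$, it observes each $x$ at most $N/p_x$ times and outputs a chain $\hat A$ with the support of $A$ and $\mathcal D(A,\hat A)\le\varepsilon$.

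*Example 1.* Let $s_1$ loop with probability $\rho$ and otherwise move to $s_2$, which returns to $s_1$. The conditioning of [1] is at least $1-\rho$, so it is almost perfect. However,

$$A^t(s_1,s_1)=\frac{1+(-1)^t(1-\rho)^{t+1}}{2-\rho}.$$

For even $t\approx1/\rho$ and small $\rho$, this is about $(1+e^{-1})/2$. Doubling $\rho$ makes it about $(1+e^{-2})/2$. Thus good conditioning and a small additive error do not suffice. Telling the two chains apart takes $\Omega(1/\rho)$ observations, which explains the factor $1/p_x$ in the definition of effort.

We begin with the negative result. It rests on two chains in which small delays accumulate into a visible change of phase.

**Proposition 1.** For all large $m$, there are $m$-state chains $A_\theta$, $\theta\in[\frac12,\frac12+\Delta]$, with a common support and $\Delta\lesssim m^{-2}$, such that some probability $\gamma_s(A_\theta,\mathbf F^{[t,t]}S_F)$ differs by at least $1/2$ between the two endpoints. Each row that depends on $\theta$ has nonzero entries $(\theta,1-\theta)$.

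The same holds for lazy chains with $\Delta\lesssim m^{-3/2}$, rows $(\frac12,\frac\theta2,\frac{1-\theta}2)$, and $p\ge m^{-4}$.

*Proof.* Extra states can be added as a path leading to the starting state, so it suffices to use $\Theta(m)$ states.

*General case.* The chain proceeds in rounds, each starting in state $(0,1)$. For $i<L$, state $(i,1)$ moves to $(i+1,1)$ with probability $\theta$ and to $(i+1,0)$ otherwise. State $(i,0)$ moves to $(i+1,0)$. We identify $(L,0)$ with $(0,1)$, and $(L,1)$ moves to $(0,1)$. A round thus lasts $L+1$ steps with probability $\theta^L$, and $L$ steps otherwise. The state at time $t$ reveals, modulo $L$, the number of long rounds completed.

Take $n=\lceil2^LL^2/100\rceil$, $t=nL$ and $\Delta=25/L^2$. Let $Z$ count the long rounds among the first $n$. With probability $1-o(1)$, we have $Z\le L^3$ and the last $L^2$ of these rounds are short. In that case exactly $Z$ long rounds are completed by time $t$.

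At the two endpoints, the binomial variable $Z$ has means $L^2/100+o(1)$ and $L^2/100+L/2+O(1)$. Let $S_F$ say that the count is within $L/4$ of $L^2/100$ modulo $L$. By Chebyshev's inequality, the two probabilities are at least $0.84-o(1)$ and at most $0.16+o(1)$.

*Lazy case.* Let $L=d^2$. States $0,\dots,L-1$ form a ring, on which the chain starts at $0$ and advances with probability $L^{-4}$ per step. From $L-1$ it advances to the center of a walk on $\{-L,\dots,L\}$, which stays, goes up and goes down with probabilities $\frac12,\frac\theta2,\frac{1-\theta}2$. The top endpoint is identified with ring state $d$, and the bottom one with ring state $0$.

The walk exits at the top with probability $\omega=1/(1+(\frac{1-\theta}\theta)^L)$. For $\Delta=500L^{-3/2}$, the two endpoints give $\omega=\frac12$ and $\omega=\frac12+(500+o(1))/d$.

Let $t=\lceil L^6/1000\rceil$ and $\mu=t/L^4$. Run the chain until it has spent $t$ steps on the ring. The expected time spent in the walk is $O(L^3)$. With probability $1-o(1)$, this time is at most $L^{7/2}$ and the last $L^{7/2}$ ring steps contain no advance. The final ring state $i$ is then also the state at real time $t$.

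Let $n\sim\mathrm{Bin}(t,L^{-4})$ be the number of advances. Let $k\le n/(L-d)$ be the number of passes through the walk, and let $\chi_j$ indicate a top exit at pass $j$. Counting advances gives

$$Y:=k(L-d\omega)+i=n+d\sum_{j\le k}(\chi_j-\omega).$$

The event $\{k\ge j\}$ depends only on $n,\chi_1,\dots,\chi_{j-1}$. Hence $\mathbb E(Y-\mu)^2\le2\mu+d^2\,\mathbb Ek/2\le3\mu$, and $|Y-\mu|\le L/8$ with probability at least $0.8$. On this event $k=\mu/(L-d\omega)+O(1)$, so $i+kL=Y+kd\omega$ lies within $L/8+O(d)$ of $\mu L/(L-d\omega)$. This center moves by $(\frac12+o(1))L$ between the endpoints. The two resulting arcs of the ring are disjoint, and we take one of them as $S_F$. ∎

**Theorem 1.** Let $m$ be large and $\varepsilon\le1/10$. A learner that is $(\varepsilon,1/3)$-correct with effort $N$ on the first family of Proposition 1 has $N\gtrsim m^3/\varepsilon^2$. On the lazy family, it has $N\gtrsim m^2/\varepsilon^2$.

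*Proof.* Cut the range of $\theta$ into $\lfloor1/(5\varepsilon)\rfloor$ equal parts. The ends $\theta,\theta'$ of some part give probabilities more than $2\varepsilon$ apart, and $|\theta-\theta'|\lesssim\varepsilon\Delta$. The states whose rows depend on $\theta$ have $p_x\ge1/5$. Abort the learner if it requests more than $5mN$ observations of these states. It still distinguishes $\theta$ from $\theta'$ with error at most $1/3$. By the chain rule, the Kullback–Leibler divergence between its two transcripts is $O(mN\varepsilon^2\Delta^2)$. Pinsker's inequality gives $N\gtrsim1/(m\varepsilon^2\Delta^2)$. ∎

## 5 Bounding the influence of one state

Fix a substochastic matrix $B$ and a state $x$. A *direction* at $x$ is a row vector $\alpha$ with $|\alpha|\le B(x,\cdot)$ and $\sum_y\alpha_y=0$. We write $\partial$ for the derivative at $\theta=0$ when $\theta\alpha$ is added to row $x$.

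### 5.1 Deadlines

Windows that start at 0 are handled by monotonicity.

**Lemma 1.** If two DTMCs are $\eta$-close, their probabilities of $S_0\mathbf U^{[0,n]}S_F$ differ by at most $2m\eta$, for every $n\le\infty$ and every starting state.

*Proof.* Along the segment between the chains, the velocity is $\eta$ times a sum of $m$ directions. So it suffices to prove $|\partial\gamma|\le2$ for finite $n$, and then let $n\to\infty$.

Let $\varsigma\le n$ be the first time at which the run is in $S_F$, is outside $S_0$, or has reached time $n$. Put $V_t(y)=\gamma_y(S_0\mathbf U^{[0,n-t]}S_F)$. Then $M_t=V_{t\wedge\varsigma}(X_{t\wedge\varsigma})$ is a martingale in $[0,1]$, and

$$\partial\gamma=\mathbb E\sum_{t<\varsigma,\;X_t=x}\ \sum_y\alpha_y\big(V_{t+1}(y)-M_t\big).$$

Given the past, the inner sum has absolute value at most $\mathbb E|M_{t+1}-M_t|=2\mathbb E(M_{t+1}-M_t)^+$. By Jensen's inequality this is at most $2\mathbb E(M_{t'}-M_t)^+$, where $t'$ is the earlier of $\varsigma$ and the next visit to $x$. If $t'<\varsigma$, then $M_{t'}=V_{t'}(x)\le V_t(x)=M_t$. Only the last visit to $x$ contributes, so $|\partial\gamma|\le2$. ∎

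### 5.2 A renewal inequality

Assume that $B$ has spectral radius below 1, and let $R=\sum_tz^tB^t$. A path of length $t$ is counted with weight $z^t$ times its probability. We use the following series.

- The matrix $\tilde R$ counts the paths that avoid $x$.
- The entry $h_y$ of the column $h$ counts the paths from $y$ stopped at their first visit to $x$, with $h_x=1$.
- The row $g=e_x+zB(x,\cdot)\tilde R$ counts the paths from $x$ that do not return to $x$.
- The scalar $F=zB(x,\cdot)h=\sum_{j\ge1}F_jz^j$ counts first returns to $x$.

With $u=R(x,x)=1/(1-F)$, cutting a path at its first and last visits to $x$ gives

$$R=\tilde R+h\,u\,g.\tag{2}$$

The series $\tilde R$ and $h$ do not depend on row $x$, while $F$ and $g$ are affine in it. Put $\dot F=\partial F$, $\dot g=\partial g$ and $q=1-F(1)=1/\|u\|$. Then

$$|\dot F|\le F,\qquad|\dot g|\le g,\qquad|\dot F(1)|=\Big|\sum_y\alpha_y(1-h_y(1))\Big|\le q.$$

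Finally let $b=\dot Fu$, so that $\partial u=bu$. Call $B$ *weakly lazy* if every nonzero row other than $x$ has diagonal entry at least $1/16$.

**Proposition 2.** We have $\|bu\|\le17m\|u\|$. If $B$ is weakly lazy, then $\|bu\|\lesssim\sqrt m\,\|u\|$.

The proof uses a potential. Given a probability vector $\pi$ and a vector $w\ge0$, let

$$\Phi(w)=\sum_{y,y'}\pi_y\pi_{y'}\max(w_y,w_{y'}).$$

For a vector of nonnegative series, sum $\Phi$ over the powers of $z$. Then $\Phi$ is subadditive, positively homogeneous and unchanged by multiplication by $z$. It lies between $\|w\|_\pi:=\sum_y\pi_y\|w_y\|$ and $2\|w\|_\pi$.

**Lemma 2.** If $M$ is substochastic and $\pi M\le\pi$, then
$$\Phi(Mw)\le\Phi(w)-\sum_y\pi_y^2M(y,y)\,\|(w-Mw)_y\|.$$

*Proof.* It suffices to treat one power of $z$. Draw $Y\sim\pi$, make one step of $M$, and let $Z$ be the value of $w$ at the new state, or 0 if the step is lost. Take two independent copies. Since $\pi M\le\pi$, we have $\mathbb E\max(Z_1,Z_2)\le\Phi(w)$.

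Given $Y_1=y$ and $Y_2=y'$, the expected maximum is at least $\max((Mw)_y,(Mw)_{y'})$. When $y=y'$, it equals $(Mw)_y+\frac12\mathbb E|Z_1-Z_2|$. The events that one of the copies stays at $y$ give $\mathbb E|Z_1-Z_2|\ge2M(y,y)|w_y-(Mw)_y|$. ∎

**Lemma 3.** Some state $y$ in the communicating class of $x$ satisfies $\|bR(y,x)\|\le\kappa_0\|R(y,x)\|$, with $\kappa_0=8m$. If $B$ is weakly lazy, one can take $\kappa_0\lesssim\sqrt m$.

*Proof of the first claim.* Let $G=R(1)$. On the class of $x$, define

$$v_y=\frac{R(y,x)}{G(y,x)},\qquad W(y,y')=\frac{B(y,y')G(y',x)}{G(y,x)},\qquad\pi_y=\frac{q\,G(x,y)G(y,x)}{\tau},$$

where $\tau$ makes $\pi$ a probability vector. We have $\|v_y\|=1$. From $R=I+zBR$ we get $v=qe_x+zWv$, so $W$ is substochastic. From $GB\le G$ we get $\pi W\le\pi$. Also,

$$\pi_x=\frac1{q\tau},\qquad\tau=q\sum_t(t+1)u_t=1+\frac1q\sum_jjF_j.\tag{3}$$

Let $V=uv$. It satisfies two recursions:

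$$V=v+FV,\qquad V=z^jW^jV+Q_j\quad\text{with}\quad Q_j=qu\sum_{i<j}z^iW^ie_x.$$

We have $\|Q_j\|_\pi\le j\pi_x$, so (3) gives $\sum_jF_j\|Q_j\|_\pi\le1$.

Set $d_j=\sum_y\pi_y^2\|(V-W^jV)_y\|$. The second recursion gives $V+z^jV=z^j(I+W^j)V+Q_j$. By Lemma 2 with $M=(I+W^j)/2$,

$$\Phi(V+z^jV)\le2\Phi(V)-\tfrac12d_j+2\|Q_j\|_\pi.$$

The first recursion can be written $2V=v+qV+\sum_jF_j(V+z^jV)$. Apply $\Phi$ and use $\sum_jF_j=1-q$:

$$\tfrac12\sum_jF_jd_j\le\Phi(v)-q\Phi(V)+2\le3.$$

Finally,

$$bv=\dot FV=\dot F(1)V+\sum_j\dot F_j\big(z^j(V-W^jV)-Q_j\big).$$

Therefore

$$\sum_y\pi_y^2\|bv_y\|\le1+6+1=8.\tag{4}$$

Since $\sum_y\pi_y^2\ge1/m$, some $y$ has $\|bv_y\|\le8m$. ∎

The second claim is proved in Section 5.3. We now transfer the bound from $y$ to $x$.

*Proof of Proposition 2.* For $d\in[0,1]^{S\setminus\{x\}}$, let $B_d$ be $B$ with the off-diagonal entries of each row $y\ne x$ multiplied by $d_y$. This preserves the direction $\alpha$ and weak laziness. Fix $\kappa>2\kappa_0+1$, and choose $d$ maximizing the continuous function

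$$\Psi(d)=\|\partial u_d\|-\kappa\|u_d\|.$$

Apply Lemma 3 to $B_d$, and drop the subscript $d$. If $y=x$, then $\Psi(d)\le0$. We show that $y\neq x$ is impossible.

Suppose $y\ne x$, and replace $d_y$ by $(1-\epsilon)d_y$. The series $R$ is an analytic function of the matrix in the norm $\|\cdot\|$. So, up to $O(\epsilon^2)$, $u$ decreases by $\epsilon J$ and $\partial u$ decreases by $\epsilon\,\partial J$, where

$$J=R(x,y)\,(1-zB(y,y))\,R(y,x)=u\,n\,R(y,x),\qquad n=g_y\,(1-zB(y,y)).$$

The series $n$ counts the paths of $g_y$ whose last step is not the loop at $y$. It is linear in row $x$ with nonnegative coefficients, so $|\partial n|\le n$. Moreover $J\ge0$, and $J\ne0$ because $y$ communicates with $x$. Since $R(y,x)=h_yu$,

$$\|\partial J\|=\big\|2un\cdot bR(y,x)+u\,\partial n\,R(y,x)\big\|\le(2\kappa_0+1)\|J\|.$$

Thus $\Psi$ increases by at least $\epsilon(\kappa-2\kappa_0-1)\|J\|-O(\epsilon^2)$, contradicting maximality.

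Hence $\Psi\le0$ everywhere, in particular at $B$. Letting $\kappa$ decrease to $2\kappa_0+1$ finishes the proof. ∎

### 5.3 Lazy chains

In a lazy chain, some $v_y$ varies slowly in time. The next lemma shows that this helps.

**Lemma 4.** Suppose that $\sum_jjF_j\le q\tau$ with $\tau\ge1$. Every series $v\ge0$ with $\|v\|=1$ satisfies $\|bv\|\lesssim1+\sqrt{\tau\|(1-z)v\|}$.

*Proof. Step 1.* Using only $|\dot F|\le F$, $q>0$ and $|\dot F(1)|\le5q$, we show that

$$\int_{-\xi_0}^{\xi_0}|b(e^{i\xi})|^2\,d\xi\lesssim\xi_0\qquad(0<\xi_0\le\pi).\tag{5}$$

Evaluate all series at $z=e^{i\xi}$. Put $\bar F(\xi)=\sum_{j>1/|\xi|}F_j$ and $\ell=\sum_{j>1/|\xi|}F_j|1-z^j|$. For $j\le1/|\xi|$, the numbers $\sin j\xi$ have the same sign and $|1-z^j|\le2|\sin j\xi|$. The imaginary part of $1-F$ therefore gives

$$\sum_{j\le1/|\xi|}F_j|1-z^j|\le2|1-F|+2\ell.$$

As $q\le|1-F|$, we obtain $|\dot F|\le7|1-F|+3\ell$. By Cauchy–Schwarz, $\ell^2\le2\bar F(\xi)\,\mathrm{Re}(1-F)$. Hence $|b|^2\lesssim1+\bar F(\xi)\,\mathrm{Re}\,u$.

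The harmonic function $\mathrm{Re}\,u$ is nonnegative on the unit disc. The Poisson kernel at radius $e^{-\xi_0}$ is $\gtrsim1/\xi_0$ on $[-\xi_0,\xi_0]$. So the integral of $\mathrm{Re}\,u$ over this arc is $\lesssim\xi_0\,u(e^{-\xi_0})$. On the arc, $\bar F(\xi)\le\bar F(\xi_0)\lesssim1-F(e^{-\xi_0})=1/u(e^{-\xi_0})$. This proves (5).

*Step 2.* Let $I_n=1+z+\dots+z^{n-1}$. We show that $\|bI_n\|\lesssim n+\sqrt{n\tau}$. By cutting $I_n$ into blocks, we may assume $n\le\tau$.

Write $F=F^0+F^1$, where $F^0$ keeps the terms with $j\le\tau$, and split $\dot F$ likewise. Then $\|F^1\|\le q$. With $b^0=\dot F^0/(1-F^0)$, we have $b=b^0(1+F^1u)+\dot F^1u$, so $\|bI_n\|\le2\|b^0I_n\|+n$.

Let $\rho=e^{1/(4\tau)}$. Since $\rho^j-1\le j/(2\tau)$ for $j\le\tau$, we have $1-F^0(\rho)\ge q/2$ and $|\dot F^0(\rho)|\le5q/2$. So (5) applies to $b^0(\rho z)$. Also $|I_n(\rho e^{i\xi})|\lesssim\min(n,1/|\xi|)$. Parseval's identity, summed over dyadic ranges of $|\xi|$, gives $\sum_t\rho^{2t}(b^0I_n)_t^2\lesssim n$. By Cauchy–Schwarz, $\|b^0I_n\|\lesssim\sqrt{n\tau}$.

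*Step 3.* For $\lambda>0$, the set $\{t:v_t>\lambda\}$ consists of $k_\lambda$ maximal intervals of total length $n_\lambda$. We have $\int n_\lambda\,d\lambda=1$ and $\int k_\lambda\,d\lambda=\frac12\|(1-z)v\|$. Step 2 gives $\|bv\|\lesssim\int(n_\lambda+\sqrt{\tau k_\lambda n_\lambda})\,d\lambda$, and Cauchy–Schwarz concludes. ∎

*Proof of the second claim of Lemma 3.* If $\pi_x\ge1/2$, then (4) gives $\|bv_x\|\le32$. Otherwise $\sum_{y\ne x}\pi_y^2\ge1/(4m)$. Applying $\Phi$ and Lemma 2 to $v=qe_x+zWv$ gives

$$\sum_y\pi_y^2\,W(y,y)\,\|(v-Wv)_y\|\le2q\pi_x=2/\tau.$$

For $y\ne x$ in the class of $x$, we have $W(y,y)\ge1/16$ and $\|(v-Wv)_y\|=\|(1-z)v_y\|$. So some $y$ has $\|(1-z)v_y\|\le128m/\tau$. By (3) and Lemma 4, $\|bv_y\|\lesssim\sqrt m$. ∎

### 5.4 Derivative bounds and their optimality

**Proposition 3.** Let $A$ be substochastic. Put $\kappa=m$, or $\kappa=\sqrt m$ if every nonzero row of $A$ has diagonal entry at least $1/8$. For $T\ge2$, let $R_T=\sum_t(1-1/T)^tz^tA^t$. For every direction, every $k\in\{1,2,3\}$ and all $y,y',t$:

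1. $\|\partial^kR_T(y,y')\|\lesssim\kappa^k\|R_T(y,y')\|$, and $\big|\partial\|R_T(y,y')\|\big|\le2\|R_T(y,y')\|$;
2. $\|\partial^kA^t\|\lesssim\kappa^k$.

*Proof.* Use the notation of Section 5.2 for $B=(1-1/T)A$, scaling the direction accordingly. Let $c_k=\dot F^ku^{k+1}$. By (2),

$$\partial^kR=k!\,h\,(c_kg+c_{k-1}\dot g).\tag{6}$$

For $\lambda\ge0$, let $u_\lambda=1/(1+\lambda-F)$. Apply Proposition 2 after dividing row $x$ and the direction by $1+\lambda$. This gives $\|\dot Fu_\lambda^2\|\lesssim\kappa/(q+\lambda)$. The elementary identities

$$c_2=3\int_0^\infty(\dot Fu_\lambda^2)^2\,d\lambda,\qquad c_3=20\int_0^\infty\lambda\,(\dot Fu_\lambda^2)^3\,d\lambda$$

then show that $\|c_k\|\lesssim\kappa^k/q$ for $0\le k\le3$. With (6), this proves the first half of item 1. The second half follows by evaluating (6) at $z=1$, since $|\dot F(1)|\le q$.

For item 2, let $t\ge1$, $T=t+1$ and $\vartheta=z\,\frac d{dz}$. For $g^*\in\{g,\dot g\}$,

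$$\vartheta(c_kg^*)=\big(k\,c_{k-1}\,\vartheta\dot F+(k+1)\,c_k\,\vartheta F\big)\,ug^*+c_k\,\vartheta g^*.$$

Each coefficient of $ug^*$ has norm at most 1, because $ug$ is row $x$ of $R$. The coefficient of $z^i$ in $g$ has norm equal to the probability of surviving $i$ steps without returning to $x$. This probability is nonincreasing in $i$ and at least $\sum_{j>i}F_j$. Consequently $\|\vartheta F\|$, $\|\vartheta\dot F\|$ and the norm of each coefficient of $\vartheta g^*$ are all at most $\|g\|\le qT$.

The coefficient of $z^t$ in $c_kg^*$ thus has norm $\lesssim\kappa^kT/t\lesssim\kappa^k$. We conclude by (6), using $\|h_y\|\le1$ and $(1-1/T)^t\ge1/e$. ∎

**Theorem 2.** If $A$ and $B$ are $\eta$-close, then $\mathcal D(A,B)\lesssim m^2\eta$. If both are lazy, then $\mathcal D(A,B)\lesssim m^{3/2}\eta$. Both orders in $m$ are optimal.

*Proof.* Integrate item 2 with $k=1$ along the segment from $PA$ to $PB$, summing over the $m$ rows. Combine this with (1) and Lemma 1. Optimality is Proposition 1. ∎

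## 6 Learning for the full timed CTL logic

We can now state the main result.

**Theorem 3.** Let $A$ be a DTMC with $m$ states and known support, and let $0<\varepsilon,\delta\le1/3$. Put $\Lambda=\ln\frac{m\ln(4/p)}{\varepsilon\delta}$. Algorithm 1 below, which does not know $p$, is $(\varepsilon,\delta)$-correct on $A$ with effort

$$O(m^3\Lambda^4/\varepsilon^2).$$

If $A$ is known to be lazy, the effort is $O(m^2\Lambda^4/\varepsilon^2)$.

We first control one statistic, and then show that a few statistics control all formulas.

### 6.1 Independent errors cancel

**Lemma 5.** Consider the DTMCs $B\ge A/4$ with the support of $A$. Let $f$ be a smooth map from these to nonnegative summable sequences. Suppose that, for some $\sigma\ge\max(2,\sqrt m)$ and all directions,

$$\|\partial^kf\|\le\sigma^k\|f\|\quad(k=1,2,3),\qquad\big|\partial\|f\|\big|\le2\|f\|.$$

Let $\hat A$ be a random DTMC with independent rows, $|\hat A-A|\le\eta A$ and $|\mathbb E\hat A-A|\le\eta^2A$. If $\zeta=\sigma\sqrt m\,\eta\le1/2$, then with probability at least $1-\beta$,

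$$\|f(\hat A)-f(A)\|\lesssim\zeta\sqrt{\ln(e/\beta)}\;\|f(A)\|.$$

*Proof.* Normalize $\|f(A)\|=1$ (if $f(A)=0$, then $f\equiv0$). Number the states $1,\dots,m$. Let $A_x$ take its first $x$ rows from $\hat A$ and the others from $A$. As $m\eta\le1/2$, the hypothesis on $\partial\|f\|$ gives $\|f\|\lesssim1$ at every matrix used below.

We first show that, at each $A_x$ and in each direction,

$$\sum_i(\partial f_i)^2/f_i\lesssim\sigma^2,\tag{7}$$

with $0/0=0$. Let $\phi_i(\theta)\ge0$ be the value of $f_i$ along the direction, for $|\theta|\le1/\sigma$. Put $a_i=\sigma^2\phi_i(0)+\sup|\phi_i''|$. Nonnegativity at $\pm\theta$ gives $|\phi_i'(0)|\le\phi_i(0)/\theta+\theta a_i/2$. Taking $\theta=\sqrt{\phi_i(0)/a_i}$, or $\theta\to0$ if $\phi_i(0)=0$, yields $\phi_i'(0)^2\le\frac94\phi_i(0)a_i$. Since $\sup|\phi_i''|\le|\phi_i''(0)|+\int|\phi_i'''|$, we have $\sum_ia_i\lesssim\sigma^2$. This proves (7).

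Let $d_x$ be the derivative of $f$ at $A_{x-1}$ along the centered row $\hat A(x,\cdot)-\mathbb E\hat A(x,\cdot)$, which is $2\eta$ times a direction. The $d_x$ are martingale differences. By Taylor's formula and the bound on the bias,

$$\|f(A_x)-f(A_{x-1})-d_x\|\lesssim\sigma^2\eta^2.$$

Let $M=\mathbb E\sum_i\max_x|f_i(A_x)-f_i(A)|$, which is finite. Apply Davis's inequality to each coordinate, then Cauchy–Schwarz and (7):

$$M\lesssim\zeta^2+\Big(\mathbb E\sum_i\max_xf_i(A_x)\Big)^{1/2}\Big(\mathbb E\sum_{x,i}\frac{d_{x,i}^2}{f_i(A_{x-1})}\Big)^{1/2}\lesssim\zeta^2+\zeta\sqrt{1+M}.$$

Hence $\mathbb E\|f(\hat A)-f(A)\|\le M\lesssim\zeta$. Changing one row of $\hat A$ changes this norm by $O(\sigma\eta)$, so McDiarmid's inequality concludes. ∎

### 6.2 A matrix accurate for all timed CTL properties

For $0<\varepsilon'\le1/2$, let $T_0=2m^3\lceil(2/p)^{m^3}\ln(8/\varepsilon')\rceil$, and let $T_*$ be the least power of two exceeding $T_0+m!$. Only $\ln\ln T_*$ will enter the sample size. Hats denote quantities computed from $\hat A$.

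**Proposition 4.** Suppose that $|\hat A-A|\le\eta A$ with $m\eta\le\varepsilon'$, and that

- (a) $\|\hat A^t-A^t\|\le\varepsilon'$ for all $t<T_*$;
- (b) $\|\hat R_T(y,y')-R_T(y,y')\|\le\varepsilon'\|R_T(y,y')\|$ for all $y,y'$ and all $T\in\{2,4,8,\dots,T_*\}$.

Then $\mathcal D(A,\hat A)\lesssim\varepsilon'\ln(m/\varepsilon')$.

*Proof.* Fix $S_0$, and put $K=PA$ and $\hat K=P\hat A$. The chains are $2\eta$-close. By (1) and Lemma 1, it suffices to bound $\|e_s(\hat K^t-K^t)\|$ for all $s$ and $t$.

*Step 1: we may assume $t<T_*$.* The positive entries of $A$ and $\hat A$ are at least $p/2$. Within $m$ steps, with probability at least $(p/2)^m$, a run of $K$ either dies or enters a bottom strongly connected component contained in $S_0$. After $T_0/2$ steps, the mass that has done neither is at most $\varepsilon'/8$.

Such a component has some period $d\le m$. On each cyclic class $K^d$ is primitive, so by Wielandt's bound its $m^2$-th power is positive, with entries at least $(p/2)^{m^3}$. Two distributions on the same cyclic class are therefore within $\varepsilon'/4$ after $T_0/2$ steps. It follows that $\|K^t-K^{t'}\|\le\varepsilon'$ whenever $t,t'\ge T_0$ and $t\equiv t'\pmod{m!}$. The same holds for $\hat K$.

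*Step 2: a bound on average over time.* Fix $T$ as in (b). Write $r=1-1/T$, $R=R_T$ and $R^K=(I-rzK)^{-1}$. Define the first-entrance and last-exit kernels of $S\setminus S_0$:

$$\hat H=\hat R^K(I-P),\qquad E=rz(I-P)AR^K.$$

Substitute $rz(\hat A-A)=(I-rz\hat A)(\hat R-R)(I-rzA)$ into $\hat R^K-R^K=\hat R^KP\,rz(\hat A-A)R^K$. This gives

$$\hat R^K-R^K=(I-\hat H)(\hat R-R)(I-E).$$

Both kernels are nonnegative. The matrix $\hat H(1)$ is substochastic, and $RE=R-R^K\le R$. By (b), the matrix of norms of the entries of $\hat R^K-R^K$ is at most

$$\varepsilon'(I+\hat H(1))\,R(1)\,(I+E(1))\le2\varepsilon'(I+\hat H(1))\,R(1).$$

The rows of $R(1)$ sum to $T$. So for every subprobability vector $\nu$,

$$\sum_ir^i\|\nu(\hat K^i-K^i)\|\le4\varepsilon'T.\tag{8}$$

*Step 3: halving the remaining time.* Given $\nu$ and $1\le n<T_*$, take the power of two $T$ with $n<T\le2n$. At least $T/4$ integers $i$ lie in $[n/2,n]$, and each has $r^i\ge1/e$. By (8), one of them satisfies $\|\nu(\hat K^i-K^i)\|\le16e\varepsilon'$. Then

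$$\|\nu(\hat K^n-K^n)\|\le16e\varepsilon'+\|\nu K^i(\hat K^{n-i}-K^{n-i})\|.$$

Start from $\nu=e_s$ and $n=t$, and repeat this $k=\lceil\log_2(m/\varepsilon')\rceil$ times, or until no time remains. At cost $O(k\varepsilon')$, we are left with $\|\nu(\hat K^n-K^n)\|$, where $n\le2^{-k}t$ and $\nu=e_sK^{t-n}$. We may assume $n\ge1$.

*Step 4: the last stretch.* By the triangle inequality,

$$\|\nu(\hat K^n-K^n)\|\le\|\nu(\hat A^n-A^n)\|+\|\nu(A^n-K^n)\|+\|\nu(\hat A^n-\hat K^n)\|.$$

The first term is at most $\varepsilon'$ by (a). The other two are the probabilities, from $\nu$, of leaving $S_0$ before time $n$ under $A$ and under $\hat A$. By Lemma 1 they differ by at most $4\varepsilon'$.

Let $\varsigma$ be the first time outside $S_0$ under $A$. The second term equals $\mathbb P_s(t-n\le\varsigma<t)$. For every $j\ge1$,

$$j\,\mathbb P_s(\varsigma=j)=\sum_{y\in S_0}\sum_{i<j}K^i(s,y)\,\mathbb P_y(\varsigma=j-i)\le m.$$

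So the second term is at most $mn/(t-n)\le2m2^{-k}\le2\varepsilon'$. ∎

### 6.3 Algorithm

**Algorithm 1: Learning a matrix accurate for timed CTL**

*Data:* the support, $\varepsilon$, $\delta$. Set $\kappa=m$, or $\kappa=\sqrt m$ if the chain is known to be lazy.

1. Observe each state $x$ until each of its transitions has occurred $N_0=\lceil8\ln(4m^2/\delta)\rceil$ times. Let $\tilde p_x$ be the smallest of their frequencies.
2. Compute $\Lambda$ with $\min_x\tilde p_x$ in place of $p$. Set $N=C\kappa^2m\Lambda^4/\varepsilon^2$, where $C$ is a sufficiently large absolute constant.
3. Make $\lceil2N/\tilde p_x\rceil$ fresh observations of each state $x$.

*Output:* the matrix $\hat A$ of frequencies in step 3.

*Proof of Theorem 3.* Let $Z_n$ count the occurrences of a transition of probability $a$ in $n$ observations. The process $\exp(\lambda Z_n-na(e^\lambda-1))$ is a supermartingale. Apply Ville's inequality with $\lambda=\pm\ln2$. The probability that some $n$ has $Z_n\ge N_0$ and $Z_n/n\notin[a/2,2a]$ is at most $2e^{-N_0/8}$.

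Thus, with probability at least $1-\delta/2$, we have $p_x/2\le\tilde p_x\le2p_x$ for all $x$. Fix such an outcome of step 1. The computed $\Lambda$ is within a constant factor of the true one, and the effort is $O(N_0+N)=O(N)$. In step 3, the rows are independent and each transition has expected count at least $N$.

Choose small constants $c_1$, then $c_2$, and finally a large $C$. Set

$$\varepsilon'=\frac{c_1\varepsilon}{\Lambda},\qquad\eta=\frac{c_2\,\varepsilon'}{\kappa\sqrt{m\Lambda}}.$$

Then $N\eta^2$ is a large multiple of $\Lambda$. By the Chernoff bound, a given row violates $|\hat A-A|\le\eta A$ with probability at most $2me^{-N\eta^2/3}\le\min(\delta/(4m),\eta^2/4)$.

Condition on no row violating it. Then $\hat A$ has the support of $A$, and the rows remain independent. Before conditioning, each relative error had mean 0 and variance at most $1/N\le\eta^2$. By Cauchy–Schwarz, its conditional mean is at most $\eta^2$ in absolute value.

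By Proposition 3, Lemma 5 now applies with $\sigma=O(\kappa)$ to each series $R_T(y,y')$, and to each row of each power $A^t$. Let $j_*=\log_2T_*$ and $\beta=\delta/(32m^2j_*)$. Since $\ln(1/\beta)=O(\Lambda)$, each such statistic has relative error at most $\varepsilon'/2$ with probability at least $1-\beta$. A union bound gives hypothesis (b) of Proposition 4, except with probability $\delta/8$.

For hypothesis (a), call $t$ *bad* if $\|\hat A^t-A^t\|>\varepsilon'/2$. Each $t$ is bad with probability at most $m\beta$. By Markov's inequality, except with probability $4m\beta j_*\le\delta/8$, fewer than a quarter of the integers in $[0,2^j)$ are bad, for every $1\le j\le j_*$. Each $t\in[2^{j-1},2^j)$ is then a sum of two nonnegative integers that are not bad. The function $t\mapsto\|\hat A^t-A^t\|$ is subadditive, so (a) holds.

Proposition 4 gives $\mathcal D(A,\hat A)\lesssim\varepsilon'\ln(m/\varepsilon')$, which is at most $\varepsilon$ for small $c_1$. The failure probabilities sum to at most $\delta$. ∎

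## 7 Discussion

**Nested probability thresholds.** The authors of [1] set PCTL aside because a tiny error can flip a threshold. Uniformity over all sets and starting states gives a robust substitute, in the sense of [6]. Consider formulas built from sets of states with $\wedge$, $\vee$, $\mathbf P_{\ge c}[\,\cdot\,\mathbf U^I\,\cdot\,]$ and $\mathbf P_{\ge c}[\mathbf G^I\,\cdot\,]$. If $\mathcal D(A,\hat A)\le\varepsilon$ and such a formula holds at a state of $\hat A$, then it holds at that state of $A$ once every threshold is lowered by $\varepsilon$. This follows by induction, since the operators are monotone in their arguments. The slack does not grow with the nesting depth.

**Limitations.** Optimality refers to the worst-case number of observations per state. With runs and resets only, a rare state is still expensive to reach, as it is in [1]. For untimed CTL on a well-conditioned chain with very small probabilities, the rule of [1] can be cheaper; Example 1 shows that it does not extend to windows. We have not optimized the constant $C$ or the factor $\Lambda^4$, and we report no experiments. For windows that start at 0, Lemma 1 gives effort $\tilde O(m^2/\varepsilon^2)$ on every chain, and we leave the optimal rate for that fragment open.

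## 8 Conclusion

Given its support, a DTMC can be learned accurately for all of timed CTL at once, with no bound on the windows and no assumption on mixing or conditioning. Up to logarithmic factors, seeing the rarest transition of each state $m^3/\varepsilon^2$ times is sufficient and, in the worst case, necessary. For lazy chains the answer is $m^2/\varepsilon^2$. The lower bounds already hold for one formula known in advance, so in the worst case the whole logic costs only logarithmic factors more than a single timed property.
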